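# RATIONAL PSEUDOCONVEX FUNCTIONS WITH MINIMA ON LOW-DIMENSIONAL FACES: A SHARP RANK BOUND AND CANONICAL FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pseudoconvex functions which, on every polytope contained in their open convex domain, attain the minimum on a face of dimension at most $k$. We prove that a rational function of this kind depends on at most $(k+1)(k+2)/2$ linear ratios with a common denominator, whatever its degree and its number of variables. The bound is attained for every $k$, also on the nonnegative orthant. For analytic functions which are algebraic of degree $D$, fewer than $(D+1)(k+1)(k+2)/2$ ratios suffice. When $k=1$, that is, when the minimum lies on an edge, every rational function of the class assumes one of two canonical forms, and both can be minimized by optimal level solutions.

**Keywords:** Pseudoconvexity, fractional programming, low-rank functions.

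**Mathematics Subject Classification:** 90C32, 26B25, 14N05

## 1 Introduction

Simplex-like methods in generalized fractional programming rest on two properties of the objective function. The first is pseudoconvexity, which makes local minima global. A differentiable function $f$ is pseudoconvex on an open convex set $C$ when

$$x,y\in C,\quad f(y)<f(x)\ \Rightarrow\ \nabla f(x)^T(y-x)<0.$$

The second is that a minimum point lies on a vertex, an edge or another small face of the feasible region. Martos [13] studied the case of vertices, which leads to pseudolinear functions (see [14]). Edges appear as soon as a linear function is added to a linear ratio, and they are explored by the optimal level solution method of [3].

Functions having both properties have been sought one family at a time (see [4]). Martein and Carosi [12] consider the sum of a linear and a linear fractional function on the nonnegative orthant. They show that pseudoconvexity forces a few canonical forms, on which they build sequential methods. The original function involves three linear forms, while each canonical form involves at most two.

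We show that this loss of variables is an instance of a general law. A rational pseudoconvex function whose minima lie on faces of dimension at most $k$ becomes, after one Charnes–Cooper transformation, a function of at most $(k+1)(k+2)/2$ variables. Nothing is assumed about its formula, its degree or the size of its open domain. A similar bound holds for analytic algebraic functions. No bound in terms of $k$ holds if either pseudoconvexity or the restriction on the algebraic degree is removed.

The closest earlier results belong to geometry.

- Gordan and Noether [8] showed that a form with identically vanishing Hessian determinant can be written in fewer variables if it has at most four variables, and that this fails from five on.
- Hartman and Nirenberg [10] proved that complete flat hypersurfaces are cylinders. Completeness is not available on an orthant.
- Algebraic foliations with degenerate Gauss map are classified in projective dimensions three and four [5, 7]. Our form (II) is a pencil of cones with collinear vertices, a configuration which occurs in [5].
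- Kuiper [11] proved that a smooth tight immersion of a closed $k$-manifold spans at most $k(k+3)/2$ dimensions. Our constant comes from the same count of second derivatives, although the hypotheses are different.

We know of no earlier bound for the class considered here.

In Section 2 we express the location of the minima and the number of essential variables through two integers. In Section 3 we prove the bounds and derive, for fixed $k$, a polynomial-time test on the positive orthant. Section 4 gives the canonical forms for edges and their consequences for sequential methods.

## 2 Statement of the problem and preliminary results

Throughout, $C\subseteq\mathbb R^n$ is open and convex, and $f$ is real analytic, nonconstant and pseudoconvex on $C$, unless stated otherwise. Consider the problem

$$\min_{x\in S} f(x),$$

where $S\subset C$ is a polytope of any dimension. We say that $f$ has the *$k$-face property* if, for every such $S$, some minimum point belongs to a face of dimension at most $k$.

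We call $f$ *algebraic of degree at most $D$* if $\Pi(x,f(x))=0$ on $C$ for a nonzero polynomial $\Pi(x,\lambda)$ of degree at most $D$ in $\lambda$. The degree in $x$ is unrestricted, so $D=1$ means that $f$ is rational. In that case, by analyticity, the reduced denominator of $f$ has no zero in $C$.

At a noncritical point $x$, the Hessian $\nabla^2f(x)$ is positive semidefinite on $\nabla f(x)^\perp$ (see [4]). Denote by $\kappa(f)$ the largest rank of this restricted form over the noncritical points.

**Theorem 1** *i) If $f$ has the $k$-face property, then $\kappa(f)\le k$.*

*ii) If $\kappa(f)\le k$, then $f$ has the $(k+1)$-face property. If in addition $f$ has no critical points, it has the $k$-face property.*

*Proof.* i) Suppose that, at a noncritical point $x$, the Hessian is positive definite on a subspace $L\subseteq\nabla f(x)^\perp$ of dimension $k+1$. Take a small $(k+1)$-simplex in $x+L$ having $x$ in its relative interior. Its only minimum point is $x$, a contradiction.

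ii) Set $\kappa=\kappa(f)$. By analyticity, the noncritical points of rank $\kappa$ form a dense open set. Near such a point $x$, the constant rank theorem shows that the level hypersurface touches its tangent hyperplane along a manifold of dimension $n-1-\kappa$. This contact set is convex, because the sublevel set is convex. Hence it is locally an affine subspace $L_x$, and by analyticity $f$ is constant on $L_x\cap C$. Taking limits, we obtain such a subspace through every point of $C$.

Let $x$ be an extreme point of the compact convex set of minimum points on $S$, and let $S'$ be the smallest face containing it. Then $L_x\cap\operatorname{aff}S'=\{x\}$, so $\dim S'\le\kappa+1$. If $\nabla f(x)\ne0$, both $L_x$ and $S'$ lie in the tangent hyperplane at $x$, so $\dim S'\le\kappa$. □

Call $y\mapsto\nabla f(x)^T(y-x)$ the *tangent function* at $x$. Let $E(f)$ be the linear span of these affine functions, and set

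$$N=\dim E(f),\qquad r(f)=N-1.$$

By analyticity, the tangent functions at the points of any nonempty open subset of $C$ already span $E(f)$.

**Theorem 2** *Let $r=r(f)$. There are affine functions $\ell_0,\dots,\ell_r$, with $\ell_0>0$ on $C$, such that*

$$f=\varphi\left(\frac{\ell_1}{\ell_0},\dots,\frac{\ell_r}{\ell_0}\right).$$

*The function $\varphi$ is analytic and pseudoconvex on an open convex set, and it is rational if $f$ is. No such representation has fewer ratios.*

*Proof.* Define $\hat f(t,tx)=f(x)$ on the cone $\hat C=\{(t,tx):t>0,\ x\in C\}$. Identify affine functions on $\mathbb R^n$ with linear forms on $\mathbb R^{n+1}$. The differential of $\hat f$ at $(1,x)$ is the tangent function at $x$. Since $\hat C$ is convex, $\hat f=\Phi\circ\Lambda$, where the components of $\Lambda:\mathbb R^{n+1}\to\mathbb R^N$ form a basis of $E(f)$. The function $\Phi$ is analytic and homogeneous of degree zero, and it is rational if $f$ is.

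If all tangent functions vanished at a point of $C$, then $f$ would be constant on every segment from that point, hence on $C$. So the open convex cone $\Lambda(\hat C)$ misses the origin, and some $\ell_0\in E(f)$ is positive on $C$. Complete $\ell_0$ to a basis and put $\varphi=\Phi(1,\cdot)$.

Pseudoconvexity reads $\hat f(Y)<\hat f(X)\Rightarrow\nabla\hat f(X)^TY<0$, and in this form it passes to $\Phi$ and to $\varphi$. Finally, by the chain rule, the affine functions of any representation span a space containing $E(f)$. □

## 3 Theoretical properties

The main result is the following.

**Theorem 3** *Assume that $f$ has the $k$-face property or, more generally, that $\kappa(f)\le k$. Set $K=(k+1)(k+2)/2$.*

*i) If $f$ is rational, then $r(f)\le K$.*

*ii) If $f$ is algebraic of degree at most $D$, then $r(f)\le(D+1)K-1$.*

The idea is to parametrize the tangent hyperplanes of the level sets. If they span too large a space, some point lies on the contact sets of several of them, and this produces too many branches of $f$. That point may be complex and far from $C$.

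The bounds increase with $k$, so we may take $k=\kappa(f)$. Choose affine coordinates $x=(y,x_n)$ in which the origin is a noncritical point of rank $k$, with $\partial f/\partial x_n(0)<0$. We may assume $f(0)=0$.

Near the origin the set $f\le\lambda$ is described by $x_n\ge\gamma(y,\lambda)$. The function $\gamma$ is analytic, it is convex in $y$, $\gamma_\lambda\ne0$, and $\gamma_{yy}$ has constant rank $k$. After reordering the variables, write $y=(s,t)$ with $s\in\mathbb R^k$ and $\gamma_{ss}$ positive definite.

For $z=(s,\lambda)$ and $X=(X_0,Y,X_n)$ define

$$F_X(z)=\tau_z(X)=X_n-\gamma(s,0,\lambda)X_0-\gamma_y(s,0,\lambda)^T\big(Y-X_0(s,0)\big).$$

Thus $\tau_z$ is the normalized tangent function at the point $\sigma(z)=(s,0,\gamma(s,0,\lambda))$.

The map $(y,\lambda)\mapsto(\gamma_y,\ \gamma-y^T\gamma_y,\ \lambda)$ has constant rank $k+1$, and so has its restriction to $t=0$. By the constant rank theorem, the normalized tangent function at every $x$ near the origin is $\tau_{z(x)}$, where $z(x)=(s(x),f(x))$ is continuous and $z(0)=0$. Consequently the space

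$$V=\{F_X:X\in\mathbb R^{n+1}\}$$

has dimension $N$. It contains the constant $1$ and the $k$ components of $\gamma_s(s,0,\lambda)$. Moreover, for real $z$ and $X=(1,\sigma(z))$, direct differentiation gives at the point $z$

$$F_X=0,\qquad \partial_sF_X=0,\qquad \partial_s^2F_X=\gamma_{ss}\succ0,\qquad \partial_\lambda F_X=-\gamma_\lambda\ne0.\tag{1}$$

Extend these functions holomorphically to a small ball $\Omega\subset\mathbb C^{k+1}$ centered at $0$, on which $\gamma_{ss}$ is invertible and $z\mapsto(\gamma_s,\lambda)$ is injective.

A *regular solution* of a holomorphic function $G(s,\lambda)$ is a point where

$$G=0,\qquad G_s=0,\qquad G_\lambda\det G_{ss}\ne0.$$

It is a simple zero of the map $(G,G_s)$, so it persists under small perturbations of $G$. Call $G$ *$D$-bounded* if it has at most $D$ regular solutions. By persistence, a locally uniform limit of $D$-bounded functions is $D$-bounded. The property is also preserved by separate invertible affine changes of $s$ and of $\lambda$.

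In the next two lemmas $f$ is algebraic of degree at most $D$.

**Lemma 4** *For every $X\in\mathbb C^{n+1}$, the function $F_X$ is $D$-bounded on $\Omega$.*

*Proof.* Consider

$$I=\{(X,z)\in\mathbb C^{n+1}\times\Omega:\ F_X(z)=0,\ \partial_sF_X(z)=0\}.$$

These $k+1$ linear conditions on $X$ are independent, because $V$ contains $1$ and the components of $\gamma_s$. So $I$ is a vector bundle over $\Omega$, and hence a connected complex manifold.

By (1), near $X=(1,0)$, $z=0$ the set $I$ is the graph of a holomorphic map $X\mapsto z$. For real $x$ near the origin, the function $s\mapsto F_{(1,x)}(s,f(x))$ is nonnegative by convexity and vanishes at $s(x)$. Hence $((1,x),z(x))\in I$, and $\lambda=\hat f(X)$ on that graph. Let $\hat\Pi$ be the homogenization of $\Pi$ with respect to $x$. By analytic continuation, $\hat\Pi(X,\lambda)=0$ on the whole of $I$.

Now let $z_1,\dots,z_m$ be distinct regular solutions of some $F_X$. Each extends to a holomorphic solution $z_i(X')$ for $X'$ near $X$. Its last coordinate $\lambda_i(X')$ is a root of $\hat\Pi(X',\cdot)$, and at $X$

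$$d\lambda_i=-\tau_{z_i}\big/\partial_\lambda F_X(z_i).$$

If the germs $\lambda_i$ and $\lambda_j$ coincide, then $\tau_{z_i}$ and $\tau_{z_j}$ are proportional. They are in fact equal, since the coefficient of $X_n$ is $1$ in both. Thus $(\gamma_s,\lambda)$ takes the same value at $z_i$ and $z_j$, and $i=j$. It follows that for generic $X'$ the nonzero polynomial $\hat\Pi(X',\cdot)$ has $m$ distinct roots. Therefore $m\le D$. □

We next replace $V$ by a space of polynomials. Give weight $1$ to each $s_i$ and weight $2$ to $\lambda$. Part i) below is a weighted form of a classical property of fundamental forms (see [9]).

**Lemma 5** *For each $z$ in a nonempty open set of real points of $\Omega$, the parts of lowest weight of the Taylor expansions at $z$ of the members of $V$ span a space $U$ of dimension $N$ with the following properties:*

*i) $U$ is closed under partial differentiation;*

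*ii) after separate real linear changes of $s$ and $\lambda$, $U$ contains $1,s_1,\dots,s_k$ and $s^Ts-\lambda$;*

*iii) every complex linear combination of members of $U$ is $D$-bounded on $\mathbb C^{k+1}$.*

*Proof.* Let $V_z^d$ consist of the members of $V$ whose expansion at $z$ has only terms of weight at least $d$. For large $d$ this space is zero at $z=0$, and therefore nearby. Each $V_z^d$ is the kernel of a matrix depending analytically on $z$. So there is a nonempty open set on which all the dimensions $\dim V_z^d$ are constant. Fix $z$ in it. Then $U\cong\bigoplus_dV_z^d/V_z^{d+1}$ has dimension $N$.

i) Let $T$ be the part of weight $d$ of $F\in V_z^d$. Extend $F$ to an analytic family $F^{z'}\in V_{z'}^d$. The expansion of $F^{z'}(z'+\zeta)$ in $\zeta$ has only terms of weight at least $d$. Differentiate with respect to the $i$-th coordinate of $z'$. The same is then true of

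$$\dot F(z+\zeta)+(\partial_iF)(z+\zeta),$$

where $\dot F\in V$. Hence $\partial_iT$, if nonzero, is the part of lowest weight of $-\dot F$.

ii) This follows from (1) and i).

iii) Let $T_d$ be the part of weight $d$ of $F_d\in V_z^d\otimes\mathbb C$. Then, locally uniformly,

$$\sum_d\delta^{-d}F_d\big(z+(\delta s,\delta^2\lambda)\big)\ \longrightarrow\ \sum_dT_d(s,\lambda)\qquad(\delta\to0).$$

The functions on the left are $D$-bounded by Lemma 4. □

*Proof of Theorem 3 i).* Here $D=1$. The polynomials of weight at most $2$ form a space of dimension $K+1$. It therefore suffices to show that $U$ has no nonzero weighted homogeneous member of weight $d\ge3$. Suppose that $T$ is one, with $d$ minimal.

- **Case $d\ge4$.** By minimality and Lemma 5 i), $T_s=0$ and $T_\lambda$ has weight at most $2$. Thus $\lambda^2\in U$. But $s^Ts-\lambda+\lambda^2$ has two regular solutions, a contradiction.

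Hence $d=3$ and $T=A(s)+\lambda\,b^Ts$, with $A$ a real cubic form and $b\in\mathbb R^k$.

- **Case $A=0$.** For fixed $\lambda$, the function $s^Ts-\lambda+T$ has the nondegenerate critical point $s=-\lambda b/2$. The critical value $-\lambda-\lambda^2\|b\|^2/4$ has two simple zeros. We again obtain two regular solutions.

- **Case $A\ne0$.** Rotate $s$ and scale $T$ so that the maximum of $A$ on the unit sphere equals $1$ and is attained at the first unit vector. With $s=(s_1,s')$ we have
$$A=s_1^3+s_1B(s')+A'(s'),$$
where $B$ is quadratic and $A'$ is cubic. Expanding $A(1,s')\le(1+\|s'\|^2)^{3/2}$ to second order gives $B(s')\le\frac32\|s'\|^2$. So $Q(s')=3s'^Ts'-B(s')$ is positive definite. The space $U$ contains
$$H=3(s^Ts-\lambda)-\partial T/\partial s_1+T=Q(s')-\beta\lambda+T,\qquad\beta=3+b_1.$$

  If $\beta\ne0$, then as $\delta\to0$
$$\delta^{-6}\,(H-3\delta^4s_1)(\delta^2s_1,\delta^3s',\delta^6\lambda)\ \longrightarrow\ Q(s')-\beta\lambda+s_1^3-3s_1.$$
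The limit has two regular solutions, with $s'=0$ and $s_1=\pm1$.

  If $\beta=0$, then $b_1=-3$ and
$$\delta^{-6}\,(H+2\delta^6)(\delta^2s_1,\delta^3s',\delta^4\lambda)\ \longrightarrow\ Q(s')+s_1^3-3\lambda s_1+2.$$
The limit has three regular solutions, given by $s'=0$, $s_1^3=1$, $\lambda=s_1^2$.

Both limits must be $1$-bounded, so this case is also impossible. We conclude that $N\le K+1$. □

For part ii) we need a count of critical points, which we obtain by a mountain pass argument.

**Lemma 6** *Let $W$ be a finite-dimensional space of real polynomials on $\mathbb R^k$ containing $s^Ts$ and all affine functions. If every member of $W$ has at most $m$ nondegenerate real critical points, then $\dim W\le K+k(m-1)$.*

*Proof.* The case $k=0$ is trivial. Among the members of $W$ having a nondegenerate local minimum, choose $u$ with the largest number of nondegenerate critical points $a_1,\dots,a_p$. Let $a_1$ be a local minimum.

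Suppose that $\dim W>K+k(p-1)$. Then some nonzero $v\in W$ vanishes at $a_1$ together with its first and second derivatives, and satisfies $\nabla v(a_i)=0$ for $i\ge2$.

After an affine change of variables, $a_1=0$ and $u=u(0)+s^Ts+O(\|s\|^3)$. Let $T$ be the lowest homogeneous part of $v$, of degree $d\ge3$. Scale $v$, changing its sign if needed, so that the maximum of $T$ on the unit sphere is $1$. Put $u_\delta=u-\delta^{2-d}v$. For all but finitely many $\delta>0$, the points $a_i$ remain nondegenerate critical points of $u_\delta$. Moreover, with all derivatives on compact sets,

$$\delta^{-2}\big(u_\delta(\delta s)-u(0)\big)\ \longrightarrow\ G(s)=s^Ts-T(s).$$

For a unit vector $\omega$ we have $G(\rho\omega)=\rho^2-\rho^dT(\omega)$. Let $J\subset(0,\infty)$ be a small compact interval around $(2/d)^{1/(d-2)}$, and let $\Sigma=\{\omega:T(\omega)\ge1-\eta\}$. For small $\eta>0$ two properties hold.

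- For $\omega\in\Sigma$, the function $\rho\mapsto G(\rho\omega)$ has negative second derivative on $J$ and an interior maximum.
- The minimum over $\Sigma$ of this maximum value is strictly smaller than its values where $T(\omega)=1-\eta$.

Both properties persist under $C^2$-small perturbations. Together they give a critical point in $J\Sigma$, namely a point at which the minimum of the maxima is attained.

Fix a small $\delta$ and add to $u_\delta$ a sufficiently small generic linear function. By Sard's theorem all critical points become nondegenerate. There is one near each $a_i$, the first being a local minimum, and there is a further one in $\delta J\Sigma$. This contradicts the choice of $u$. □

*Proof of Theorem 3 ii).* Let $W_j$ be the space of polynomials $u(s)$ such that some member of $U$ has the form $\lambda^ju(s)+O(\lambda^{j+1})$. Then $N=\sum_j\dim W_j$. By Lemma 5 i), $W_0\supseteq W_1\supseteq\cdots$ and each $W_j$ is closed under differentiation. Let $e$ be the last index with $W_e\ne0$, so that $1\in W_e$.

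Let $u\in W_0$ have the largest number $m\ge1$ of nondegenerate real critical points. Since $3k\le K$, Lemma 6 gives

$$N\le(e+1)\dim W_0\le\frac{(e+1)(m+2)}{3}\,K.\tag{2}$$

**Case $e\ge1$.** Choose a constant $c$ such that $u+c$ is nonzero at these $m$ points. Take members $F_0=u+c+O(\lambda)$ and $F_e=\lambda^e+O(\lambda^{e+1})$ of $U$. Then

$$F_0(s,\delta\lambda)+\delta^{-e}F_e(s,\delta\lambda)\ \longrightarrow\ u(s)+c+\lambda^e.$$

The limit has at least $em$ regular solutions, so $em\le D$. Since

$$3(em+1)-(e+1)(m+2)=(2e-1)(m-1)\ge0,$$

inequality (2) gives $N\le(D+1)K$.

**Case $e=0$.** By (2) it suffices to prove $m\le2D$. Choose $F\in U$ with $F(s,0)=u(s)$. With indeterminates $a$ and $b=(b_1,\dots,b_k)$, put

$$G=F+a(s^Ts-\lambda)+b^Ts.$$

The system $G_s=0$, $\det G_{ss}\ne0$ has at least $m$ solutions $s$ for all $(a,b,\lambda)$ near zero. So its solutions $s^1,\dots,s^p$ over the algebraic closure of $\mathbb C(a,b,\lambda)$ number $p\ge m$. The critical values $g_i=G(s^i,\lambda)$ satisfy

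$$\partial_bg_i=s^i,\qquad\partial_ag_i=(s^i)^Ts^i-\lambda.\tag{3}$$

In particular they are distinct.

Expand $g_i$ as a Puiseux series in $1/\lambda$, with coefficients algebraic over $\mathbb C(a,b)$. Differentiation in $a$ or $b$ does not raise the degree in $\lambda$. If $\deg_\lambda g_i<1/2$, the first identity in (3) gives $\deg_\lambda(s^i)^Ts^i<1$. The second then gives $\deg_\lambda\partial_ag_i=1$, which is absurd. Hence $\deg_\lambda g_i\ge1/2$.

The product $\prod_i(c+g_i)$ is a monic squarefree polynomial in $c$ over $\mathbb C(a,b,\lambda)$. Its constant term has degree at least $p/2$ in $\lambda$. Clearing denominators, we obtain a squarefree polynomial $R(a,b,\lambda,c)$, with no nonconstant factor independent of $c$, such that $\deg_\lambda R\ge p/2$.

Outside a hypersurface $\Delta(a,b,\lambda)=0$, the roots of $R$ in $c$ are the negatives of the values of $G$ at its nondegenerate critical points in $s$. The polynomials $R$ and $\Delta$ are coprime. So, for generic $(a,b,c)$, the polynomial $R$ has at least $p/2$ simple roots in $\lambda$, none of them on $\Delta=0$. Each gives a regular solution of $G+c$, since $G_\lambda=\partial_\lambda g_i\ne0$ there. Lemma 5 iii) yields $m\le p\le2D$. □

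The next example shows that Theorem 3 i) is sharp for every $k$.

**Example 7** Consider

$$f(t,u,M)=t+u^TM^{-1}u,$$

where $t\in\mathbb R$, $u\in\mathbb R^k$ and $M$ is a positive definite symmetric $k\times k$ matrix. There are $n=K$ variables. The function is rational and has no critical points. It is convex, because $u^TM^{-1}u=\max_a(2a^Tu-a^TMa)$.

With $a=M^{-1}u$, the gradient of $u^TM^{-1}u$ is $(2a,-aa^T)$, a map of rank $k$. Thus $\kappa(f)=k$, and $f$ has the $k$-face property. The tangent functions are

$$(t',u',M')\mapsto t'+2a^Tu'-a^TM'a-\lambda,\qquad(a,\lambda)\in\mathbb R^{k+1}.$$

They span all affine functions, so $r(f)=K$.

Finally, write $M=I+\sum_jx_jB_j$, where the $B_j$ are positive semidefinite and form a basis of the symmetric matrices. In these variables the domain contains the nonnegative orthant.

**Remark 8** Pseudoconvexity cannot be dropped. The polynomial $\sum_{j=2}^nx_1^jx_j$ is linear when $x_1$ is fixed, so it attains its minimum on an edge of every polytope. Nevertheless its tangent functions span all affine functions.

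The dependence on $D$ cannot be dropped either. On the positive orthant, let $f(x)$ be the positive root of $\sum_{j=1}^nx_j\lambda^j=1$. It has no critical points and its sublevel sets are cut out by halfspaces. So it is pseudoconvex, with $\kappa(f)=0$, $D=n$ and $r(f)=n$. Hence Theorem 3 ii) is sharp for $k=0$. Together with Example 7, this shows that the bound has the right order in each of $k$ and $D$ when the other is fixed. We do not claim that it has the right order when both grow.

Deciding pseudoconvexity is NP-hard in general, already for quartic polynomials on $\mathbb R^n$ [1]. Theorem 3 gives a test for the present class.

**Corollary 9** *Fix $k$. Let $P,Q\in\mathbb Z[x_1,\dots,x_n]$ be given as lists of monomials with exponents in unary, and suppose that $Q>0$ on the positive orthant. One can decide in polynomial time whether $f=P/Q$ is pseudoconvex there and satisfies $\kappa(f)\le k$, constant functions being accepted.*

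*Proof.* Homogenize $P$ and $Q$ to the same degree. The annihilator of $E(f)$ consists of the vectors $v$ with $Q\,\partial_vP-P\,\partial_vQ=0$, a linear system of polynomial size. Accept if $N=0$ and reject if $N>K+1$.

Otherwise write $\hat f=\Phi\circ\Lambda$ as in Theorem 2; this factorization does not use pseudoconvexity. Choose $N$ independent columns of $\Lambda$. Setting the other variables equal to $1$, changing coordinates and cancelling common factors gives $\Phi$ in reduced form. Its domain is the interior of a cone with $n+1$ generators in fixed dimension, and the facets of this cone can be listed in polynomial time.

It remains to test, on that domain, the implication $\Phi(Y)<\Phi(X)\Rightarrow\nabla\Phi(X)^TY<0$ and the rank of $\nabla^2\Phi$ on $\nabla\Phi^\perp$ at noncritical points. Homogenization only adds the radial direction to the kernel of this form, so the rank is the same as for $f$. Both tests are sentences over the reals in a fixed number of variables, and such sentences are decidable in polynomial time [15]. □

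## 4 Canonical forms and sequential methods

We now consider edges. The following consequence of the theorems of Lüroth and Bertini will be needed (see [2, 16]). *Every nonconstant real rational function, homogeneous of degree zero, can be written as $\psi_0(P/Q)$, where $\psi_0$ is a real rational function of one variable, $P$ and $Q$ are coprime real forms of equal degree, and $P-\mu Q$ is irreducible over $\mathbb C$ for all but finitely many $\mu$.*

**Theorem 10** *Let $f$ be rational, nonconstant and pseudoconvex on $C$. The following conditions are equivalent.*

*i) $\kappa(f)\le1$.*

*ii) There are ratios of affine functions $y_i=\ell_i/\ell_0$, with $\ell_0>0$ on $C$ and $y_1$ nonconstant, such that one of the following identities of rational functions holds:*

$$\text{(I)}\quad f=\varphi(y_1,y_2),\qquad\qquad\text{(II)}\quad f=\psi\left(\frac{y_2+g(y_1)}{y_3+h(y_1)}\right).$$

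*Here $\varphi,\psi,g,h$ are real rational functions.*

*iii) There is a nonconstant linear ratio $\theta$, with positive denominator on $C$, such that on each level set of $\theta$ in $C$ the function $f$ depends on a single linear ratio with positive denominator.*

*These conditions hold if $f$ has the $1$-face property. They are equivalent to that property if $f$ has no critical points.*

*Proof.* The last assertion follows from Theorem 1.

i) ⇒ ii). By Theorem 3, $N\le4$. If $N\le3$, Theorem 2 gives (I). Assume $N=4$, so that $\kappa(f)=1$.

*The level surfaces are cones.* By the proof of Theorem 3 i), at each point $z=(s_0,\lambda_0)$ given by Lemma 5 the space $U$ is spanned by $1,s,s^2,\lambda$. Center the coordinates at $z$, and take $F_X,F'\in V$ with lowest parts $\lambda$ and $s$.

Suppose that $F_X(s,0)=cs^d+\cdots$ with $c\ne0$. Then $d\ge3$, and

$$(\delta^{-d}F_X-\delta^{-1}F')(\delta s,\delta^d\lambda)\ \longrightarrow\ \lambda+cs^d-s.$$

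The limit has $d-1\ge2$ regular solutions, contrary to Lemma 4. Hence $F_X(s,0)\equiv0$. In the notation of Theorem 2, the nonzero vector $v=\Lambda X\in\mathbb R^4$ lies in all tangent hyperplanes along an open piece of the level set $\Phi=\lambda_0$. Such a vector exists for infinitely many $\lambda_0$.

Write $\Phi=\psi_0(P/Q)$ as above. The degree of $P$ and $Q$ is at least $2$, because $N>2$. A common zero of $P$ and $Q$ is a zero of the reduced denominator of $\Phi$, so there is none in $\Lambda(\hat C)$.

On a connected piece of the level set, $P/Q$ has a constant value $\mu$, and $\partial_v(P-\mu Q)$ vanishes there. When $P-\mu Q$ is irreducible, it divides this derivative, which has lower degree and is therefore zero. Thus the linear map $v\mapsto\partial_vP-\mu\,\partial_vQ$ has a nonzero kernel for infinitely many $\mu$. Consequently there is a nonzero real polynomial vector $v(\mu)$ with

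$$\partial_{v(\mu)}(P-\mu Q)=0.\tag{4}$$

Its direction is not constant, since otherwise $N\le3$.

*The vertices are collinear.* By (4), the form $P-\mu Q$ is invariant under translation along $v(\mu)$. So it vanishes at $v(\mu)$ together with its gradient. Differentiating $(P-\mu Q)(v(\mu))=0$ with respect to $\mu$ gives $Q(v(\mu))=0$, and hence $P(v(\mu))=0$.

For $\mu\ne\nu$, both $P-\mu Q$ and $P-\nu Q$ therefore vanish on the span of $v(\mu)$ and $v(\nu)$, and so do $P$ and $Q$. Since $P$ and $Q$ are coprime, their common zero set in projective $3$-space contains only finitely many lines. Hence the curve $v(\mu)$ lies on one of them, say $\ell_0=\ell_1=0$.

The functions $\ell_0,\ell_1$ have no common zero in $C$. By separation we may choose $\ell_0>0$ on $C$. Complete them to a basis $\ell_0,\dots,\ell_3$ of $E(f)$, so that $v=(0,0,v_2,v_3)$, and put $y_i=\ell_i/\ell_0$.

*The formula.* Let $R(y)=(P/Q)(1,y)$. Let $\rho=v_2/v_3$, which is nonconstant, and set $w=\rho(R)$. By (4),

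$$w\,\frac{\partial w}{\partial y_2}+\frac{\partial w}{\partial y_3}=0.$$

The derivative $w_2=\partial w/\partial y_2$ is not identically zero, since otherwise $f$ would depend on $y_1$ only.

Fix a generic $y_1$. The differential equation shows that, for infinitely many $t$, the function $w$ equals $t$ along some line $y_2-ty_3=\text{const}$. Two such lines with different $t$ meet at a common zero of the reduced numerator and denominator of $w$. There are finitely many such zeros, so infinitely many of the lines pass through one point $(-g,-h)$. The functions $w$ and $(y_2+g)/(y_3+h)$ agree on these lines, and hence coincide.

The identities $h=1/w_2-y_3$ and $g=w/w_2-y_2$ show that $g$ and $h$ are rational functions of $y_1$. Finally, express $R$ rationally in the coordinates $(y_1,y_3,w)$. Since $\rho(R)=w$, it takes finitely many values for fixed $w$, so it depends on $w$ only. This proves (II).

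ii) ⇒ iii). Take $\theta=y_1$. Through a generic point there is an affine subspace, of codimension at most one in the level set of $\theta$, on which $f$ is constant. By continuity, the Hessian form of $f$ vanishes on $\{\nabla f,\nabla\theta\}^\perp$ wherever these gradients are independent. So the restriction of $f$ to any level set of $\theta$ is constant or has $\kappa=0$. Apply Theorems 2 and 3 with $k=0$.

iii) ⇒ i). Through each noncritical point $x$ there is an affine subspace of codimension at most two on which $f$ is constant. Its directions are null for the semidefinite Hessian form on $\nabla f(x)^\perp$, so they belong to its kernel. The rank is therefore at most one. □

The canonical forms of [12] are all of type (I). For type (II), pseudoconvexity is easy to check in the following situation. Suppose that $\ell_0,\dots,\ell_3$ are independent and that, on $C$, the functions $g(y_1)$ and $h(y_1)$ have no poles, $y_3+h(y_1)>0$ and $\psi'(w)>0$, where $w$ is the argument of $\psi$. Then $f$ has no critical points, so it is pseudoconvex exactly when its Hessian is positive semidefinite on $\nabla f^\perp$ [6]. This condition reads

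$$g''(y_1)-w\,h''(y_1)\ge0\quad\text{on }C.$$

Theorem 10 also shows that the parametric approach of [3, 12] extends to the whole class.

**Corollary 11** *Let $f$ be rational, nonconstant and pseudoconvex on $C$, with the $1$-face property, and let $\theta$ be as in Theorem 10. For a polytope $S\subset C$ and $t\in\theta(S)$, put*

$$S(t)=\{x\in S:\theta(x)=t\},\qquad z(t)=\min_{x\in S(t)}f(x).$$

*Each value $z(t)$ is obtained from two linear fractional programs and a minimization in one variable. If $t_0$ is a local minimum point of $z$, every minimum point of $f$ on $S(t_0)$ is a global minimum point on $S$.*

*Proof.* On $S(t)$ the function $f$ depends on one linear ratio. The range of that ratio is an interval, whose endpoints are the values of two linear fractional programs. It remains to minimize a function of one variable on this interval.

The second assertion follows as in [12, Theorem 9]. By continuity of $\theta$, a minimum point on $S(t_0)$ is a local minimum point of $f$ on $S$, and pseudoconvexity makes it global. □

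We close with a function of type (II) which cannot be put in form (I).

**Example 12** Consider

$$f(x)=\frac{x_2+x_1^2+5}{x_3+1+\dfrac{4x_1}{1+x_1}},\qquad S=\{x\in\mathbb R^3_+:\ x_1\le2,\ 9x_3\le4x_2,\ x_2\le9\}.$$

On a convex neighborhood of the orthant, $f$ is the ratio of a positive convex function to a positive concave one, so it is pseudoconvex. It has form (II) and no critical points, so it has the $1$-face property.

Put $G=g-\lambda h$. At a point with $x_1=t$ and $f=\lambda$, the normalized tangent function has coefficients $1$, $-\lambda$, $G'(t)$ and $G(t)-tG'(t)$. These are linearly independent functions of $(t,\lambda)$. Hence $r(f)=3$.

Take $\theta=x_1$. Each $S(t)$ is a triangle whose vertices have $(x_2,x_3)=(0,0)$, $(9,0)$ and $(9,4)$. For $0\le t\le1/2$ the vertex $(9,4)$ is optimal and $z$ is decreasing. At $t=1/2$ the adjacent vertex $(0,0)$ becomes optimal, and it remains so up to and slightly beyond $t=1$. On this interval

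$$z(t)=2+\frac{(t-1)^2(t+3)}{1+5t}.$$

Thus $t=1$ is a local minimum point of $z$. By Corollary 11 the global minimum is $2$. It is attained at $(1,0,0)^T$, in the relative interior of an edge of $S$.
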